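# A SHORT PROOF OF THE PHASE TRANSITION FOR ADAPTIVE CONFIDENCE ELLIPSOIDS IN SPARSE REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Xie states that, in sparse Gaussian regression with coordinate $j$ of the error weighted by $j^{-\alpha}$, honest adaptive confidence sets become possible at $\alpha=1/4$. We give a short, self-contained proof of both directions. The upper bound rests on one Gaussian identity. The lower bound follows from the Cauchy–Schwarz inequality and a binomial count, with no reduction to testing. The printed statement needs four amendments, and we show by counterexample that each is necessary.

## 1 Introduction

Let the data $(Y,X)$ follow the regression model
$$Y=X\theta+\varepsilon, \tag{1}$$
where the design and noise have independent standard normal entries, and the dimension $p$ is comparable to the sample size. The unknown $\theta\in\mathbb R^p$ has at most $k$ non-zero coordinates, and only an upper bound $K$ on $k$ is available. A confidence set is *honest* if its coverage is uniform over $K$-sparse parameters. It is *adaptive* if its diameter shrinks at the rate associated with $k$.

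Nickl and van de Geer [2] proved that these two requirements conflict in Euclidean loss. Xie [1] replaced that loss by
$$\|v\|_{-\alpha}^2:=\sum_{j=1}^p j^{-2\alpha}v_j^2,\qquad 0\le\alpha\le\tfrac12 .$$
The main result, [1, Theorem 2.2], constructs an honest set with squared diameter of order $k^{1-2\alpha}(\log p)/n$ when $\alpha\ge1/4$. It also gives a lower bound that excludes such sets when $\alpha<1/4$. We reprove this theorem.

The lower bounds in [1, 2] follow Hoffmann and Nickl [3] in turning a confidence set into a test. They then use order statistics to argue that a prior of random sparsity concentrates on a separated alternative. Finally they need a testing lower bound, which [2] takes from [4] and [1] derives over several pages. One could instead apply the testing bound of [5, Theorem 4] to an initial segment of the coordinates. That gives part (ii) of our lower bound for a smaller range of error probabilities, but leaves the work inside the citation.

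We use the definition of diameter directly: *two parameters lying in the same small set are close*. Our prior puts one spike in each of $m$ blocks, so its sparsity and Euclidean norm are constant. Two draws can be close only if they agree in half of the blocks, and the number of agreements is binomial. Cauchy–Schwarz turns this into the lower bound. No separated alternative, packing or concentration of the prior is needed.

For the upper bound we keep the $U$-statistic construction of [1], which descends from [6, 2], and analyse it by regressing $X$ on $Y$. This gives the exact law of $X^TY$. That one identity replaces the sub-exponential inequalities and the six-case variance calculation of [1].

Several ingredients are borrowed. The independent blocks prior is classical [8, Chapter 8] and is used for regression in [9]. Second moments of likelihood ratios under random design are standard in testing [7, 4, 5], and second moments are used to rule out estimation in [10]. Gaussian conditioning and Hoeffding's decomposition are textbook tools. Our contribution is the short argument assembled from them.

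The statement printed in [1] cannot be proved verbatim, because it is false at four points.

1. It takes a threshold constant $C<1$. When $\|\theta\|_2\le b$, the exact requirement is $C^2\ge 2(1-2\alpha)(1+b^2)$.
2. At $\alpha=1/2$, thresholding costs a factor $\log(ek)$. The printed rate is attained by omitting the threshold.
3. The lower bound needs the two error probabilities to satisfy $\beta+\beta'<1$.
4. If honesty is required for just one sequence $K$, and $0<\alpha<1/4$ with $K^{1-2\alpha}=o(p^{1/2-2\alpha})$, the factor $\log p$ must be deleted from the lower bound.

Apart from these points we prove the theorem with its printed rates and ranges. Appendix A contains the four counterexamples and is not used in the proof.

## 2 Main Results

### 2.1 Conditions and notations

As in [1], there are $2n$ observations $(Y_i,X_i)\in\mathbb R\times\mathbb R^p$ from (1). We take $n,p\ge2$ and $p\simeq n\to\infty$, under the following conditions.

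A. The variables $X_{ij}$ and $\varepsilon_i$ are independent $N(0,1)$.

B. The parameter lies in $\Theta(K)$, where $K\to\infty$, $K=o(n/\log p)$, and, for a fixed known $b>0$,
$$\Theta(k):=\{\theta\in B_0(k):\|\theta\|_2\le b\},\qquad B_0(k):=\{\theta:\|\theta\|_0\le k\}.$$

Our $K$ is the $k_{max}$ of [1], and $k\in\{1,\dots,K\}$ may depend on $n$. Put
$$\tau^2:=\frac{\log p}{n},\qquad w_j:=j^{-2\alpha},\qquad H_k:=\sum_{j\le k}w_j .$$
Then $H_k\le k^{1-2\alpha}/(1-2\alpha)$ for $\alpha<1/2$, and $H_k\le\log(ek)$ for $\alpha=1/2$. We write $|S|$ for the $\|\cdot\|_{-\alpha}$-diameter of a set $S$, with $|\emptyset|=0$.

All $O_P$ statements are uniform in $k\le K$ and $\theta\in\Theta(k)$. Constants may depend on the fixed quantities, such as $\alpha$, $b$ and the error probabilities, but not on $n$, $k$ or $\theta$.

### 2.2 Adaptive estimation

Let $T:=n^{-1}\sum_{i=n+1}^{2n}Y_iX_i$. Let $\tilde\theta$ be any estimator computed from the same half of the sample with $\|\tilde\theta-\theta\|_\infty=O_P(\tau)$. For $C>0$, the estimator of [1] is
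$$\hat\theta_j:=\tilde\theta_j\,\mathbf 1\{|T_j|>C\tau\}. \tag{2}$$

**Theorem 2.1.** *Assume Conditions A and B, and let $0\le\alpha\le1/2$.*

*(a) We have $\|T-\theta\|_\infty=O_P(\tau)$ and $\|T-\theta\|_{-1/2}^2=O_P(\tau^2)$. In particular $\tilde\theta=T$ is allowed.*

*(b) The estimator (2) satisfies $\|\hat\theta-\theta\|_\infty=O_P(\tau)$. If*
$$C^2\ge2(1-2\alpha)(1+b^2), \tag{3}$$
*then also $\|\hat\theta-\theta\|_{-\alpha}^2=O_P(H_k\tau^2)$.*

### 2.3 Honest adaptive confidence sets

The first half of the sample is used to estimate the loss of $\hat\theta$. Define
$$U_n(v):=\frac{2}{n(n-1)}\sum_{1\le i<l\le n}\ \sum_{j=1}^p w_j(Y_iX_{ij}-v_j)(Y_lX_{lj}-v_j)$$
and
$$\mathcal E_n:=\big\{v:\|v-\hat\theta\|_{-\alpha}^2\le U_n(\hat\theta)+\mu\tau^2\big\}.$$
The rate in the lower bound of [1] is $\rho_n$, where
$$\rho_n^2:=n^{-1}\min\big\{p^{1/2-2\alpha},\,K^{1-2\alpha}\log p\big\}.$$

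**Theorem 2.2.** *Assume Conditions A and B.*

***The upper bound.*** *For $1/4\le\alpha<1/2$, let $\hat\theta$ be given by (2) and (3). For $\alpha=1/2$, let $\hat\theta=T$. For each $\beta>0$ there is $\mu$ such that, for every $n$,*
$$\inf_{\theta\in\Theta(K)}\mathbb P_\theta(\theta\in\mathcal E_n)\ge1-\beta, \tag{4}$$
*and for each $\beta'>0$ there is $D$ such that*
$$\limsup_{n}\ \max_{1\le k\le K}\ \sup_{\theta\in\Theta(k)}\mathbb P_\theta\big(|\mathcal E_n|^2>Dk^{1-2\alpha}\tau^2\big)\le\beta'. \tag{5}$$
*If (2) is used at $\alpha=1/2$, the same holds with $\log(ek)$ in place of $k^{1-2\alpha}$.*

***The lower bound.*** *Let $0\le\alpha\le1/2$ and $\beta,\beta'>0$ with $\beta+\beta'<1$. Let $\mathcal C_n$ be any confidence set, based on all $2n$ observations, with*
$$\liminf_n\inf_{\theta\in\Theta(K)}\mathbb P_\theta(\theta\in\mathcal C_n)\ge1-\beta. \tag{6}$$
*For $r_n>0$, consider the requirement*
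$$\limsup_n\sup_{\theta\in\Theta(k)}\mathbb P_\theta(|\mathcal C_n|>r_n)\le\beta'. \tag{7}$$

*(i) If $r_n=o(\rho_n)$, then (7) cannot hold for all $1\le k\le K$, unless*
$$0<\alpha<1/4\quad\text{and}\quad K^{1-2\alpha}=o(p^{1/2-2\alpha}). \tag{8}$$
*In case (8) the conclusion holds for $r_n^2=o(K^{1-2\alpha}/n)$.*

*(ii) If $r_n^2=o\big(\min\{p,K^2\}^{1/2-2\alpha}/n\big)$, then (7) fails already for $k=1$.*

*In particular, for $\alpha<1/4$ and $K\ge\sqrt p$, no confidence set has both properties (4) and (5).*

The hypotheses of [1] are stated over $B_0(K)$ and $B_0(k)$, so they imply (6) and (7). The coverage hypothesis there can also be read as holding for all admissible sequences $K$ at once. On that reading, (ii) with $K=\lceil\sqrt p\rceil$ gives the printed rate without the exception (8).

## 3 Proofs for main results

We use two Gaussian calculations, Lemmas 3.1 and 3.2. Both are proved in Section 4.

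### 3.1 Proof of Theorem 2.1

**Lemma 3.1.** *Let $\sigma^2=1+\|\theta\|_2^2$. Then*
$$T=R\theta+\sigma\sqrt{R/n}\;g, \tag{9}$$
*where $nR\sim\chi^2_n$ and $g\sim N(0,I-\theta\theta^T/\sigma^2)$ are independent. Each $Y_iX_i$ has mean $\theta$ and covariance $\sigma^2I+\theta\theta^T\preceq sI$, where $s:=1+2b^2$.*

*Proof of Theorem 2.1.* Chebyshev's inequality gives $R=1+O_P(n^{-1/2})$. Since $\mathbb P(|g_j|>x)\le2e^{-x^2/2}$, we have $\|g\|_\infty\le2\sqrt{\log p}$ with probability at least $1-2/p$. Hence $\|T-\theta\|_\infty=O_P(\tau)$. The covariance bound gives $\mathbb E_\theta\|T-\theta\|_{-1/2}^2\le s(1+\log p)/n$. This proves (a).

A coordinate discarded by (2) has $|\theta_j|\le C\tau+|T_j-\theta_j|$, and a retained one has error $|\tilde\theta_j-\theta_j|$. So $\|\hat\theta-\theta\|_\infty=O_P(\tau)$. The support of $\theta$ has total weight at most $H_k$, and therefore
$$\|\hat\theta-\theta\|_{-\alpha}^2\le\|\hat\theta-\theta\|_\infty^2\,(H_k+F),\qquad F:=\sum_{j:\theta_j=0}w_j\mathbf 1\{|T_j|>C\tau\}.$$
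Put $\kappa:=C^2/(2+2b^2)$. By (9) and the Gaussian tail bound,
$$\mathbb E_\theta[F\mid R]\le2H_p\,p^{-\kappa/R}=2H_p\,p^{-\kappa}\exp\big(O_P(n^{-1/2}\log p)\big).$$
Since $\kappa>0$, and $\kappa\ge1-2\alpha$ by (3), the factor $H_pp^{-\kappa}$ is bounded. The conditional Markov inequality gives $F=O_P(1)$. As $H_k\ge1$, (b) follows. □

### 3.2 Proof of Theorem 2.2 - The upper bound

*Proof.* Let $W=\operatorname{diag}(w_j)$, $\delta=W^{1/2}(\theta-\hat\theta)$ and $\xi_i=W^{1/2}(Y_iX_i-\theta)$ for $i\le n$. The $\xi_i$ are i.i.d., centred and independent of $\hat\theta$. By Lemma 3.1 their covariance $\Gamma$ satisfies $\Gamma\preceq sW$.

The statistic $U_n(\hat\theta)$ is the average of $\langle\xi_i+\delta,\xi_l+\delta\rangle$ over $i<l$, so
$$\Delta:=U_n(\hat\theta)-\|\hat\theta-\theta\|_{-\alpha}^2=\frac{2}{n(n-1)}\sum_{i<l}\langle\xi_i,\xi_l\rangle+\frac2n\sum_i\langle\xi_i,\delta\rangle .$$
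Given $\hat\theta$, all these summands are centred and mutually uncorrelated. Using $\operatorname{tr}\Gamma^2\le s\operatorname{tr}(\Gamma W)\le s^2\operatorname{tr}W^2$, we get
$$\mathbb E_\theta[\Delta^2\mid\hat\theta]=\frac{2\operatorname{tr}\Gamma^2}{n(n-1)}+\frac{4\,\delta^T\Gamma\delta}{n}\le\left(\frac{4s^2}{n^2}+\frac{4s\|\hat\theta-\theta\|_\infty^2}{n}\right)\sum_{j\le p}j^{-4\alpha}.$$
For $\alpha\ge1/4$ the last sum is at most $1+\log p$. By Theorem 2.1 the right side is then $O_P(\tau^4)$, so $\Delta=O_P(\tau^2)$.

Now $\theta\in\mathcal E_n$ exactly when $-\Delta\le\mu\tau^2$. A large $\mu$ therefore gives (4) for all large $n$. For each of the finitely many other $n$, the laws $\{\mathbb P_\theta:\|\theta\|_2\le b\}$ are compact in total variation. Hence the statistic $(b+\|\hat\theta\|_2)^2-U_n(\hat\theta)$, which dominates $-\Delta$, is uniformly tight. Enlarging $\mu$ covers these $n$ as well.

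Finally, Theorem 2.1 bounds the diameter:
$$|\mathcal E_n|^2\le4\big(\|\hat\theta-\theta\|_{-\alpha}^2+|\Delta|+\mu\tau^2\big).$$
This is $O_P(H_k\tau^2)$ for the centre (2), and $O_P(\tau^2)$ for the centre $T$ at $\alpha=1/2$. □

### 3.3 Proof of Theorem 2.2 - The lower bound

Write $L_\theta=d\mathbb P_\theta/d\mathbb P_0$ for the likelihood ratio of the $2n$ observations.

**Lemma 3.2.** *There is an absolute constant $c$ such that, whenever $\|\theta\|_2^2=\|\theta'\|_2^2=a\le1/4$,*
$$\mathbb E_0[L_\theta L_{\theta'}]\le\exp\big(2n\langle\theta,\theta'\rangle+cna^2\big).$$

Every case of the lower bound comes from choosing $m$ and $d$ in the next lemma.

**Lemma 3.3.** *Assume (6). Let $m\to\infty$ and $d\ge5$ be integer sequences with $m\le K$ and $md\le p$. Define $\lambda=\lambda_n$ by*
$$r_n^2=(md)^{-2\alpha}\,\frac{m\lambda}{2n}.$$

*(a) If $\lambda=o(\log d)$, then $\liminf_n\sup_{\theta\in\Theta(m)}\mathbb P_\theta(|\mathcal C_n|>r_n)\ge1-\beta$.*

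*(b) If $\lambda=o(\log(1+d/m))$, then $\liminf_n\mathbb P_0(|\mathcal C_n|>r_n)\ge1-\beta$.*

*Proof.* In both cases $\lambda=o(\log d)$, so $m\lambda=o(K\log p)=o(n)$.

Split the first $md$ coordinates into $m$ blocks of length $d$. Independently in each block, give one uniformly chosen coordinate the value $\sqrt{\lambda/(2n)}$. Set all other coordinates to zero. The resulting prior $\pi$ has $\|\theta\|_2^2=m\lambda/(2n)\to0$, so it is supported on $\Theta(m)$ for large $n$.

Two independent draws $\theta,\theta'$ agree in $N\sim\operatorname{Bin}(m,1/d)$ blocks. We have
$$\|\theta-\theta'\|_{-\alpha}^2\ge(md)^{-2\alpha}\frac{(m-N)\lambda}{n},\qquad \mathbb E_0[L_\theta L_{\theta'}]\le e^{\lambda N+c(m\lambda)^2/n}, \tag{10}$$
the second inequality by Lemma 3.2.

Let $A_\theta$ be the event $\{\theta\in\mathcal C_n,\ |\mathcal C_n|\le r_n\}$. If $A_\theta$ and $A_{\theta'}$ both occur, then $\|\theta-\theta'\|_{-\alpha}\le r_n$, which forces $N\ge m/2$ by (10). A union bound over sets of blocks gives $\pi^2(N\ge m/2)\le2^md^{-m/2}$. Also, the exponent in (10) is at most $2m\lambda$ for large $n$. By Cauchy–Schwarz under $\mathbb P_0$,
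$$
\begin{aligned}
\big(\mathbb E_\pi\mathbb P_\theta(A_\theta)\big)^2
&=\big(\mathbb E_0\mathbb E_\pi[L_\theta\mathbf 1_{A_\theta}]\big)^2
\le\mathbb E_{\pi^2}\mathbb E_0\big[L_\theta L_{\theta'}\mathbf 1_{A_\theta\cap A_{\theta'}}\big]\\
&\le e^{2m\lambda}\,\pi^2(N\ge m/2)\le\big(2e^{2\lambda}d^{-1/2}\big)^m .
\end{aligned}
$$
The base is $2d^{-1/2+o(1)}\le2/\sqrt5+o(1)$, so the bound tends to zero. Combining this with (6) gives
$$\mathbb E_\pi\mathbb P_\theta(|\mathcal C_n|>r_n)\ge1-\beta-o(1), \tag{11}$$
which proves (a).

For (b), write $\lambda=\eta\log(1+d/m)$ with $\eta\to0$. Bernoulli's inequality gives $e^\lambda-1\le\eta d/m$ once $\eta\le1$. The bound $\log(1+x)\le\sqrt x$ gives $(m\lambda)^2\le\eta^2p=o(n)$. The mixture $\bar L=\mathbb E_\pi L_\theta$ has $\mathbb E_0\bar L=1$, and by (10),
$$\mathbb E_0\bar L^2\le e^{o(1)}\,\mathbb E_{\pi^2}e^{\lambda N}=e^{o(1)}\Big(1+\frac{e^\lambda-1}{d}\Big)^m\le e^{o(1)+\eta}\to1 .$$
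Thus $\mathbb E_0|\bar L-1|\to0$, and $\mathbb E_\pi\mathbb P_\theta$ can be replaced by $\mathbb P_0$ in (11). □

*Proof of the lower bound.* Recall that $1-\beta>\beta'$, and put $q=\min\{K,\lfloor\sqrt p\rfloor\}$.

(i) For $\alpha=0$, apply Lemma 3.3(a) with $(m,d)=(q,\lfloor\sqrt p\rfloor)$. Its hypothesis holds because $m\log d\gtrsim n\rho_n^2$.

For $\alpha>0$, apply it with $(m,d)=(K,5)$. This excludes every $r_n^2=o(K^{1-2\alpha}/n)$, and the argument applies equally along a subsequence. If (8) fails, then $K^{1-2\alpha}\gtrsim p^{1/2-2\alpha}\ge n\rho_n^2$ along some subsequence; this is automatic for $\alpha\ge1/4$. So every $r_n=o(\rho_n)$ is excluded.

(ii) Apply Lemma 3.3(b) with $m=d=q$. Its hypothesis reads $r_n^2=o(q^{1-4\alpha}/n)$, which is the one assumed.

For $\alpha<1/4$ and $K\ge\sqrt p$, part (ii) applies to $r_n^2=D\tau^2$ for every $D$. This contradicts (5) at $k=1$. □

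## 4 Technical proofs

*Proof of Lemma 3.1.* The pair $(Y_i,X_i)$ is jointly Gaussian, with $\operatorname{Var}Y_i=\sigma^2$ and $\operatorname{Cov}(X_i,Y_i)=\theta$. Hence
$$X_i=Y_i\theta/\sigma^2+Z_i,$$
where $Z_i\sim N(0,I-\theta\theta^T/\sigma^2)$ is independent of $Y_i$. Multiplying by $Y_i$ and averaging over $n<i\le2n$ gives (9), with
$$R=\frac{\sum_iY_i^2}{n\sigma^2},\qquad g=\frac{\sum_iY_iZ_i}{(\sum_iY_i^2)^{1/2}}.$$
Given the $Y_i$, the vector $g$ has the law of a single $Z_i$, so it is independent of $R$. For one observation, (9) gives mean $\theta$ and covariance $2\theta\theta^T+(\sigma^2I-\theta\theta^T)$. □

*Proof of Lemma 3.2.* Put $u=\langle X_1,\theta\rangle$ and $v=\langle X_1,\theta'\rangle$. Both are $N(0,a)$. The first observation contributes the factor $\exp(Y_1(u+v)-u^2/2-v^2/2)$ to $L_\theta L_{\theta'}$. Under $\mathbb P_0$ its mean given $X_1$ is $e^{uv}$. Therefore $\mathbb E_0[L_\theta L_{\theta'}]=(\mathbb Ee^{uv})^{2n}$.

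Now use $e^z\le1+z+z^2e^{|z|}$ and $|uv|\le\max(u^2,v^2)$. With $G\sim N(0,1)$,
$$\mathbb Ee^{uv}\le1+\langle\theta,\theta'\rangle+2a^2\,\mathbb E\big[G^4e^{G^2/4}\big].$$
The last expectation is finite, and $1+x\le e^x$ finishes the proof. □

## A Necessity of the four amendments

In the first two examples we use that a non-empty $\mathcal E_n$ contains its centre. Under (4), therefore, $|\mathcal E_n|\ge\|\hat\theta-\theta\|_{-\alpha}$ with probability at least $1-\beta$. To refute (5) for $\beta'<1-\beta$, it suffices to show that the loss is too large with probability tending to one.

**1. The threshold constant.** Suppose (3) fails, so that $\kappa=C^2/(2+2b^2)<1-2\alpha$. Choose $\gamma\in(\kappa,1-2\alpha)$, and take $\tilde\theta=T$ and $\theta=(b,0,\dots,0)$.

In (9), the coordinates $g_2,\dots,g_p$ are i.i.d. $N(0,1)$. A coordinate $j\ge2$ is retained exactly when $g_j^2>2\kappa(\log p)/R$. Given any value $R\ge1-n^{-1/4}$, these events are independent, and each has probability at least $p^{-\gamma}$ for large $n$. So, with probability tending to one, at least $p^{1-\gamma}/2$ of them occur. Then
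$$\|\hat\theta-\theta\|_{-\alpha}^2/\tau^2\ge\tfrac12C^2p^{1-\gamma-2\alpha}\to\infty ,$$
and (5) fails at $k=1$. At $\alpha=1/4$ this applies to every $0<C<1$.

**2. Thresholding at $\alpha=1/2$.** For any $C>0$, let $\theta_j=(C\tau/2)\mathbf 1\{j\le K\}$. This vector lies in $\Theta(K)$ for large $n$. By Chebyshev's inequality, each $j\le K$ is retained with probability at most $4s/(C^2\log p)$. By Markov's inequality, the retained coordinates carry a fraction $o_P(1)$ of the weight $H_K$. Hence
$$\|\hat\theta-\theta\|_{-1/2}^2\ge(1-o_P(1))\,\tfrac14C^2\tau^2\log K,$$
and (5) fails for the centre (2).

**3. The error probabilities.** Let $\mathcal C_n=\mathbb R^p$ on an event of probability $1-\beta$ determined by $X_{11}$, and $\mathcal C_n=\{0\}$ otherwise. This set is honest over $\mathbb R^p$. If $\beta+\beta'\ge1$, it satisfies (7) for every $r_n$.

**4. The logarithm in case (8).** We construct a set that is honest over all of $B_0(K)$ and has squared diameter $O(K^{1-2\alpha}/n)=o(\rho_n^2)$. The idea is to let the threshold grow with the index, as with the level-dependent wavelet thresholds of [11].

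To allow unbounded $\theta$, we use a standard fact [2, display (2) and Corollary 2]. Under Condition A, with $K=o(n/\log p)$, there is an estimator $\bar\theta$ based on $n$ observations with $\|\bar\theta-\theta\|_2^2=O_P(K\tau^2)$ uniformly over $B_0(K)$. Compute it from the first half of the sample. Condition on that half, and work on the event $\|\bar\theta-\theta\|_2\le1$, whose probability tends to one uniformly. Set
$$V=\bar\theta+\frac1n\sum_{i>n}\big(Y_i-\langle X_i,\bar\theta\rangle\big)X_i,\qquad\zeta=\sqrt n\,(V-\theta).$$
Apply (9) to the parameter $\theta-\bar\theta$. It shows that each fixed absolute moment of $\zeta_j$ is bounded uniformly in $j$, $n$ and $\theta$.

Let $\theta_j^*=\operatorname{sign}(V_j)\,(|V_j|-t_j/\sqrt n)_+$, where $t_j=(j/K)^\alpha$. Then
$$\sqrt n\,|\theta_j^*-\theta_j|\le2t_j\mathbf 1\{\theta_j\ne0\}+(|\zeta_j|-t_j)_+ .$$
The moments of orders $2$ and $2+1/\alpha$ give $\mathbb E(|\zeta_j|-t_j)_+^2\lesssim\min(1,K/j)$. Since $w_jt_j^2=K^{-2\alpha}$ and $0<\alpha<1/4$,
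$$n\,\mathbb E\|\theta^*-\theta\|_{-\alpha}^2\lesssim K^{1-2\alpha}+\sum_{j\ge1}j^{-2\alpha}\min(1,K/j)\lesssim K^{1-2\alpha}.$$
By Markov's inequality, for a large constant $M$ the ball about $\theta^*$ of squared radius $MK^{1-2\alpha}/n$ has coverage at least $1-\beta$ for all large $n$. So the printed rate is false in case (8), and the rate in Theorem 2.2(i) is sharp there.
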